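# THE MAXIMAL CORRELATION OF DISTRIBUTIONS ON SMOOTH CURVES

Claude

*Autonomous unpublished manuscript*

A nonatomic distribution on the periphery of an ellipse has maximal correlation 1. We show that other noiseless smooth relations can be almost invisible to ACE, and we find the exact extent of the failure. If a nonatomic distribution lives on a set that meets vertical lines in at most $p$ points and horizontal lines in at most $q$ points, its maximal correlation is at least $(\sqrt{p-1}+\sqrt{q-1})/\sqrt{pq}$. For all $p,q\ge2$, uniform distributions on finite unions of $C^\infty$ arcs come arbitrarily close to this bound. For an explicit class of small random $C^\infty$ perturbations of Lissajous curves, including an ellipse traversed three times, the maximal correlation is almost surely less than 1. The construction also gives a probabilistic proof that monotone expanders of bounded degree exist.

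*Key words and phrases.* ACE, maximal correlation, functional canonical variates, singular distributions, spectral gap, monotone expanders.

**1. Introduction.** The ACE method of Breiman and Friedman (1985), like the alternating least squares methods before it, searches for transformations that attain the maximal correlation

$$R=\sup_{f,g}\operatorname{corr}(f(X),g(Y)).$$

If $Y$ is a nonconstant function of $X$, then $R=1$, as Rényi (1959) demanded of a measure of dependence. Buja (1990, Sections 8 and 11) examined the simplest relation that is noiseless but only implicit, the ellipse $X=\cos 2\pi t$, $Y=\cos 2\pi(t+\alpha)$ with $t$ uniform. For irrational $\alpha$ no nontrivial equation $f(X)=g(Y)$ holds. The canonical correlations $|\cos 2\pi n\alpha|$ nevertheless accumulate at 1, so transformations of the margins still capture the relation with arbitrarily small error.

This example raises a basic question about the scope of the method. Can every noiseless smooth relation be captured in this way? If not, how small can $R$ be?

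Let $E^X,E^Y$ denote conditional expectations, and let $B=E^XE^Y$ act on $L_2(X)$. Then $R^2$ is the top of the spectrum of $B$ on centered functions. Write $R_e^2$ for the top of its essential spectrum. Thus $R_e\le R$, and only finitely many canonical correlations exceed any level above $R_e$.

We say that $(X,Y)$ has *multiplicity at most* $(p,q)$ if, almost surely, the conditional law of $Y$ given $X$ is carried by at most $p$ points and that of $X$ given $Y$ by at most $q$ points. Put

$$r=r(p,q)=\frac{\sqrt{p-1}+\sqrt{q-1}}{\sqrt{pq}}.$$

For $p,q\ge2$ we have $r<1$ unless $p=q=2$.

THEOREM 1.1. *If the real random variables $X,Y$ have multiplicity at most $(p,q)$ and $X$ has no atoms, then $R\ge R_e\ge r(p,q)$.*

In particular, $R=1$ for every nonatomic distribution on a strictly convex curve. Our main result is that smoothness forces nothing beyond this bound.

THEOREM 1.2. *Let $p,q\ge2$ and $\gamma>0$. There is a finite union of disjoint half-open arcs in the plane such that:*

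(i) *each arc is the graph of a $C^\infty$ function whose slope is within $\gamma$ of $1$;*

(ii) *vertical lines meet the union in at most $p$ points, and horizontal lines in at most $q$ points;*

(iii) *the uniform (arc length) distribution on the union has $R\le r(p,q)+\gamma$.*

The next result shows that a gap also arises typically. Its random perturbation $\zeta$ is the explicit $C^\infty$ series (3.1), taken with period $p$ and $j_*=4$.

THEOREM 1.3. *Let $p,q\ge2$, not both $2$, and let $0<\varepsilon\le1/4$ satisfy $\theta:=re^{300\varepsilon}<1$. Let $\eta_0$ be a $C^\infty$ function of period $p$ with $\sup|\eta_0'|<\varepsilon$. For every sufficiently small $\sigma>0$, almost every $\eta=\eta_0+\sigma\zeta$ has the following property. If $t$ is uniform on $[0,p]$ and*

$$X=\cos2\pi t,\qquad Y=\cos\Big(\frac{2\pi q}{p}\,\big(t+\eta(t)\big)\Big),$$

*then $R<1$ and $R_e\le\theta$.*

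The closest earlier work is outside statistics. Bourgain (2009) and Bourgain and Yehudayoff (2013) found finite families of Möbius maps that expand all subsets of an interval having at most half its measure. Boutonnet, Ioana and Salehi Golsefidy (2017) extended this to a local spectral gap for dense subgroups of simple Lie groups with algebraic entries. The existence of some union of arcs with $R<1$ is implicit in that work. The proofs rest on arithmetic and on sum-product estimates, and they yield neither the optimal constant nor a statement about typical maps.

Bourgain's construction was the first to give monotone expanders of bounded degree. Dvir and Wigderson (2010) drew attention to the lack of a probabilistic existence proof for these graphs. Corollary 8.1 supplies one.

For finite graphs, $r$ is the Alon–Boppana bound [Nilli (1991), Feng and Li (1996)]. For certain $p=q$ it is attained by rotations of the two-dimensional sphere [Lubotzky, Phillips and Sarnak (1986)]. The difficulty in one dimension is that rotations commute, so the gap has to come from nonlinearity. We use the trace method [Broder and Shamir (1987)] and borrow an idea from the theory of graph lifts: random signs give nearly optimal spectra on graphs without two short cycles close together [Bilu and Linial (2006), Mohanty, O'Donnell and Paredes (2020)]. Here a tiny smooth bump acts as a random phase at high frequencies.

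Section 2 proves Theorem 1.1 and is independent of the rest. Sections 3–6 develop the estimates, which Sections 7 and 8 apply. Section 9 summarizes the consequences and limitations.

**2. A lower bound for relations of finite multiplicity.** We regard the relation as a weighted bipartite graph and derive Theorem 1.1 from an inequality for its Green function. On trees the inequality is an identity, familiar from Aomoto (1991).

Consider the Markov chain that draws $Y$ given $X$, then $X$ given $Y$, and so on. Its transition probabilities are

$$k(x,y)=P(Y=y\mid X=x),\qquad k'(x,y)=P(X=x\mid Y=y).$$

The variable $Y$ has no atoms, since an atom of $Y$ would produce one of $X$.

LEMMA 2.1. *From almost every starting point, the probability of being back at that point after $2n$ steps is at most $R_e^{2n}$.*

PROOF. Suppose this probability is at least $c$ on a set of $x$ of positive measure. Split the set into infinitely many pieces of positive measure. Their normalized indicators $f_i$ are orthonormal and satisfy $\langle B^nf_i,f_i\rangle\ge c$. Hence $c\le R_e^{2n}$. For starting points $y$, use $E^YE^X$, which has the same essential norm. □

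PROOF OF THEOREM 1.1. Both $k(X,Y)$ and $k'(X,Y)$ are positive almost surely. Discard the exceptional null sets of states and all states from which they can be reached. What remains is a bipartite graph with degrees at most $p$ and $q$, on whose edges $k,k'>0$.

Let $A$ be the symmetric matrix with edge weights $w=\sqrt{kk'}$. The weight of a closed walk is the geometric mean of the probabilities of the walk and its reversal, so it is at most their arithmetic mean. By Lemma 2.1 all diagonal entries of $A^{2n}$ are at most $R_e^{2n}$. Therefore $\|A\|\le R_e$ on every component.

Fix $z>R_e$ and let $G=(z-A)^{-1}=\sum_n z^{-n-1}A^n$. On each edge put $s=wG_{xy}\ge0$. The equation $(z-A)G=I$ gives

$$zG_{xx}=1+\sum_y s(x,y),\qquad zG_{yy}=1+\sum_x s(x,y).\tag{2.1}$$

By the Schur complement formula, the inverse of the block of $G$ on $\{x,y\}$ has off-diagonal entry $-c$, where $c$ is $w$ plus nonnegative contributions from the other paths between $x$ and $y$. Thus $G_{xx}G_{yy}-G_{xy}^2=G_{xy}/c\le G_{xy}/w$, that is,

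$$kk'\,G_{xx}G_{yy}\le s(1+s).\tag{2.2}$$

The Cauchy–Schwarz inequality gives

$$(1+ps)(1+qs)=[(1+s)+(p-1)s]\,[(q-1)s+(1+s)]\ge pq\,r^2s(1+s).\tag{2.3}$$

Define $\beta=(1/p+s)/(zG_{xx})$ and $\beta'=(1/q+s)/(zG_{yy})$. By (2.1) and the degree bounds, $\sum_y\beta\le1$ and $\sum_x\beta'\le1$. At the random edge $(X,Y)$ this means $E[\beta/k]\le1$ and $E[\beta'/k']\le1$. By (2.2) and (2.3), $\beta\beta'\ge(r/z)^2kk'$. Hence

$$\frac rz\le E\sqrt{\frac{\beta}{k}\cdot\frac{\beta'}{k'}}\le1 .$$

Let $z\downarrow R_e$. □

**3. Random curves and their bolts.** We now set up the two models used for the upper bounds. Theorem 1.2 is trivial for $p=q=2$, so from here on $p,q\ge2$ and $\kappa:=(p-1)(q-1)>1$. Fix $\varepsilon$ and $\theta$ as in Theorem 1.3, and write $\mathbb T=\mathbb R/\mathbb Z$.

In each model a parameter $t$ is uniform on a union $\Gamma$ of circles of total length $D$. A smooth function $\eta$ on $\Gamma$ determines a $p$-to-one map $x$ and a $q$-to-one map $y$.

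*Model I.* Here $\Gamma=\mathbb R/p\mathbb Z$, $x(t)=t\bmod1$ and $y(t)=t+\eta(t)\bmod p/q$.

*Model II.* Let $\mathcal G$ be a simple bipartite graph with $D$ edges, whose two vertex classes have degrees $p$ and $q$. Each edge $e=(v,v')$, with $v$ of degree $p$, contributes a circle $\{e\}\times\mathbb T$ to $\Gamma$. On it,

$$x(e,s)=(v,s),\qquad y(e,s)=(v',\,s+\eta(e,s)\bmod 1).$$

Points on different circles are at infinite distance.

Fix a $C^\infty$ function $\varphi$ with values in $[0,1]$, equal to 1 on $[-2,2]$ and to 0 outside $[-3,3]$. For $c$ in the grid of mesh $2^{-j}$ on $\Gamma$, let $\varphi_{j,c}(t)=\varphi(2^j(t-c))$ near $c$, and 0 elsewhere. Let the $\xi_{j,c}$ be independent, with a common $C^\infty$ density on $\mathbb R$ supported in $[-1,1]$. Put

$$\zeta=\sum_{j\ge j_*}2^{-j^{3/2}}\sum_c\xi_{j,c}\,\varphi_{j,c},\qquad \eta=\eta_0+\sigma\zeta,\qquad \sigma_j=\sigma2^{-j^{3/2}}.\tag{3.1}$$

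Every derivative of $\zeta$ has a deterministic bound.

In Model I, $j_*=4$ and $\eta_0$ is as in Theorem 1.3. In Model II, $j_*=\lceil\log D\rceil$ and $\sigma=1$, and $\eta_0$ equals a constant $\alpha_e$ on the circle $e$. The $\alpha_e$ are uniform on $[0,1]$, independent of each other and of the $\xi$'s.

We take $\sigma$ small in Model I and $D$ large in Model II, so that $|\eta'|\le\varepsilon$ for all values of the coefficients in $[-1,1]$. Constants $C$ and terms $o(1)$ may depend on $p,q,\varepsilon,\sigma,\varphi$, the density of the $\xi$'s and, in Model I, $\eta_0$. They never depend on $\mathcal G$.

Let $c_0=1/(100q)$. The maps $x,y$ change distances up to $c_0$ by a factor between $3/4$ and $5/4$. In Model II this holds for all finite distances. Distinct points of one fiber of $x$ or $y$ are more than $10c_0$ apart.

Let $a$ and $b$ be the diffeomorphisms of $\Gamma$ that cyclically permute the fibers of $x$ and $y$, respectively. We use the cyclic order of $\Gamma$ in Model I, and fixed cyclic orders of the edges at the vertices in Model II. Both maps preserve orientation. A power of $a$ is locally a translation. A move $t\mapsto\tilde t$ by a power of $b$ is determined, in lifted coordinates, by

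$$\tilde t+\eta(\tilde t)=t+\eta(t)+\text{const}.\tag{3.2}$$

Its derivative therefore lies in $[e^{-3\varepsilon},e^{3\varepsilon}]$.

Following the usage of approximation theory, a *bolt* is a sequence of points obtained by applying nontrivial powers of $a$ and $b$ in alternation. The list of these powers is its *word*. A point of a sequence is *$\rho$-isolated* if all other terms of the sequence are farther than $\rho$ from it.

Suppose that $\eta$ varies as $\tilde\eta+u\chi$, with $|\eta'|\le\varepsilon$ throughout, while the starting point and the moves are held fixed. Differentiating (3.2) gives

$$(1+\eta'(\tilde t))\,\partial_u\tilde t=(1+\eta'(t))\,\partial_ut+\chi(t)-\chi(\tilde t).$$

For a sequence with at most $N$ $b$-moves we obtain two facts.

(P1) Every point satisfies $|\partial_ut_i|\le3Ne^{3\varepsilon N}\|\chi\|_\infty$.

(P2) Suppose $\chi$ equals 1 at exactly one end of exactly one $b$-move and vanishes at all other ends of $b$-moves. Then the last point satisfies $|\partial_ut|\ge\frac12e^{-3\varepsilon N}$.

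**4. Scarcity of short cycles at small scales.** We show that two different short bolts are unlikely to close up, even approximately, at the same place. The estimate is in the spirit of the bounds for periodic points of typical diffeomorphisms by Kaloshin and Hunt (2007), but a much weaker rate suffices here and a direct induction gives it.

Let $S\subset\Gamma$ be finite. Call $\rho$ a *gap scale* for $S$ if no distance within $S$, within $x(S)$ or within $y(S)$ lies in $(\rho,2\rho]$. Being within distance $\rho$ is then an equivalence relation on each of the three sets.

Let $H(S,\rho)$ be the bipartite multigraph whose edges are the classes of $S$ and whose vertices are the classes of $x(S)$ and $y(S)$. Subsets of $S$ give subgraphs. The *rank* of a connected graph is its number of independent cycles. We need three observations.

(G1) If $|S|\le m$, every interval $[\rho_0,4^{m^2}\rho_0]$ contains a gap scale, because there are fewer than $2m^2$ distances to avoid.

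(G2) Let $\rho<\rho'$ be gap scales, with $\rho'\le c_0$ in Model I. The natural map $H(S,\rho)\to H(S,\rho')$ is injective on the edges at each vertex. Indeed, two points within $\rho'$ whose $x$-values or $y$-values are within $\rho$ are themselves within $2\rho$, hence within $\rho$. The map thus preserves nonbacktracking walks and is injective on fundamental groups. In particular, the image of a connected graph of rank at least 2 has rank at least 2.

(G3) Let $\hat t_0,\dots,\hat t_\ell$ represent the edges of a nonbacktracking walk in $H(S,\rho)$. Suppose $\rho\le\delta$ and $10^{\ell+1}\delta\le c_0$. Then every $t_0$ within $\delta$ of $\hat t_0$ starts a bolt with $\operatorname{dist}(t_i,\hat t_i)\le10^i\delta$ for all $i$. To see this, choose $t_{i+1}$ near $\hat t_{i+1}$ in the appropriate fiber of $t_i$. It differs from $t_i$, since otherwise $\hat t_i$ and $\hat t_{i+1}$ would be in one class, as in (G2).

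Call the curve *$(m,\delta)$-sparse* if every component of $H(S,\rho)$ has rank at most 1 whenever $|S|\le m$ and $\rho\le\delta$ is a gap scale for $S$.

PROPOSITION 4.1. *Let $J\ge\max(j_*,C)$ be an integer. With probability at least $1-4D^22^{-J^{7/4}/10}$, the curve is*

$$\Big(\tfrac12(\log j/\log J)^{1.1},\ 2^{-j/2}\Big)\text{-sparse for every }j\ge J.$$

PROOF. Put $J_0=J$, $J_{k+1}=\lceil J_k^{7/4}\rceil$ and $\delta_k=2^{-J_k/2}$. Let $\mathcal S_k$ be the event that the curve is $(2^k,\delta_k)$-sparse. The event $\mathcal S_0$ always holds. We shall prove

$$P(\mathcal S_k\setminus\mathcal S_{k+1})\le2D^2\delta_{k+1}^{1/5}.\tag{4.1}$$

Summing over $k$ gives the stated probability for the intersection of all $\mathcal S_k$. If $J_k\le j<J_{k+1}$, then $\log j<1.8^{k+1}\log J$. Since $1.8^{1.1}<2$, the proposition follows.

Fix $k$ and write

$$m=2^k,\qquad j=J_k,\qquad h=2^{-j},\qquad\delta=\delta_{k+1},\qquad\tau=\delta^{0.99}.$$

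As $J\to\infty$, uniformly in $k$, we have $m^2=o(j)$, and each of $C^m$, $2^j$ and $1/\sigma_j$ is $\delta^{-o(1)}$. By (G1), any set of at most $2m+1$ points has a gap scale in $[8h,\delta_k]$.

*Step 1: Few points start a loop.* A *loop* is a bolt $t_0,\dots,t_\ell$ with $\ell$ even, $2\le\ell\le2m$ and $\operatorname{dist}(t_\ell,t_0)\le\tau$. Let $Z$ be the set of starting points of loops. Let $Z'$ be the set of starting points of loops for which $t_0,\dots,t_{\ell-1}$ contains an $8h$-isolated point.

We claim that $Z=Z'$ on $\mathcal S_k$. Given a loop, take a gap scale $\rho\in[8h,\delta_k]$ for its points. The loop becomes a closed, cyclically nonbacktracking walk. If this walk uses some edge only once, we are done.

Otherwise it uses at most $m$ edges. By $\mathcal S_k$, applied to one representative of each edge, it runs $\ell/\ell_0$ times around a single cycle of some even length $\ell_0$. Its word has period $\ell_0$, because different powers of $a$, or of $b$, send nearby points far apart.

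Let $g$ be the map given by one period of the word. The points $t_0,gt_0,\dots,g^{\ell/\ell_0}t_0$ lie within $\rho$ of $t_0$. On that arc $g$ is increasing and has an image of length at most $C^m\rho<c_0$. These points therefore form a monotone sequence, and $\operatorname{dist}(gt_0,t_0)\le\tau$. The first period is thus a loop, and its points $t_0,\dots,t_{\ell_0-1}$ lie in distinct classes. This proves the claim.

Now fix $t_0$, a word, an index $i<\ell$ and a grid point $c$ of level $j$. Consider the event that the bolt is a loop in which $t_i$ is $8h$-isolated among $t_0,\dots,t_{\ell-1}$ and is within $h$ of $c$. Condition on all random variables except $\xi_{j,c}$.

By (P1), varying $\xi_{j,c}$ moves the points by at most $C^m\sigma_j=o(h)$. If the event occurs for one value of $\xi_{j,c}$, then (P2) applies with $\chi=\varphi_{j,c}$ for all values. This includes $i=0$, since exactly one of the first and last moves is a $b$-move. The event therefore has probability at most $C^m\tau/\sigma_j$.

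Sum over words, indices and the $D2^j$ grid points, and integrate over $t_0$. With $|\cdot|$ denoting length, we get $E|Z'|\le D^2\delta^{0.99-o(1)}$. Hence

$$P\big(\mathcal S_k,\ |Z|>\delta^{0.75}\big)\le D^2\delta^{1/5}.\tag{4.2}$$

*Step 2: Loops are unlikely to be linked.* For a grid point $c$ of level $j$, let $T_c$ be the set of points reached from the start of a loop by a bolt of at most $2m$ moves, where both the loop and the bolt avoid the support of $\varphi_{j,c}$. Then $|T_c|\le C^m|Z|$. By (3.2), neither $T_c$ nor the restriction of $y$ to $T_c$ depends on $\xi_{j,c}$. Put

$$U_c=\{t:\ \operatorname{dist}(t,c)\le2h,\ \ x(t)\in x(T_c),\ \ y(t)\in y(T_c)\}.$$

For $t$ within $2h$ of $c$, the conditional density of $y(t)$ given the other random variables is at most $C/\sigma_j$. The conditional mean of $|U_c|$ is consequently at most $C|T_c|^2/\sigma_j$. Markov's inequality gives

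$$P\big(|T_c|\le\delta^{0.7}\text{ and }|U_c|\ge\delta\text{ for some }c\big)\le CD2^j\delta^{0.4}/\sigma_j\le D\delta^{1/5}.\tag{4.3}$$

*Step 3: A failure of sparsity produces a link.* Suppose that $\mathcal S_k$ holds and $\mathcal S_{k+1}$ fails. Choose $S$ with $|S|\le2m$, and a gap scale $\rho\le\delta$, such that $H=H(S,\rho)$ is connected and has rank at least 2. Take $S$ minimal. Then each edge has one representative. Moreover, after the removal of any edge, each of its two ends lies in a component that contains a cycle.

Take a second gap scale $\rho'\in[8h,\delta_k]$. By (G2), $H(S,\rho')$ has rank at least 2, so by $\mathcal S_k$ it has more than $m$ edges. One of its edge classes is therefore a single point $t^*$, which is $8h$-isolated in $S$. Let $c$ be the grid point nearest to $t^*$.

In $H$ with $t^*$ removed, some edge $t'$ at the $x$-end of $t^*$ lies on a cycle, or is joined to an edge of a cycle by a nonbacktracking walk. Apply (G3) to that walk, starting at any point within $10\delta$ of $t'$, and then apply it to the cycle. The errors are at most $C^m\delta<\tau<h$. We obtain a bolt and a loop that avoid the support of $\varphi_{j,c}$. Thus $T_c$ contains the $10\delta$-neighborhood of $t'$.

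The same argument applies at the $y$-end of $t^*$. It follows that $U_c$ contains the $\delta$-neighborhood of $t^*$. Since $C^m\delta^{0.75}\le\delta^{0.7}$, the bounds (4.2) and (4.3) imply (4.1). □

**5. Counting bolts without an isolated point.** An isolated point will allow us to average out the contribution of a bolt. Here we show that the remaining bolts carry, up to a subexponential factor, no more weight than closed walks on a tree.

Fix $s$ in the range of $x$. A *walk* $\omega$ of order $N$ from $s$ consists of a choice of one of the $p$ points above $s$, followed by moves

$$b^{k_1},a^{l_1},\dots,a^{l_{N-1}},b^{k_N},\qquad k_i\in\mathbb Z_q,\quad l_i\in\mathbb Z_p .$$

Trivial moves are allowed. These $(pq)^N$ walks correspond to the walks of $2N$ steps from a vertex of degree $p$ in the $(p,q)$-biregular tree. Erasing the backtracking steps leaves the *reduced bolt* $t_1,\dots,t_{2\ell}$, where $0\le\ell\le N$. Each of its points is an end of exactly one $b$-move. The walk ends above $F(s,\omega)=x(t_{2\ell})$, or above $F(s,\omega)=s$ if $\ell=0$.

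We use sparsity in the following form.

CONDITION $\mathrm T(L,\rho)$. Every set $S$ of at most $5L+1$ points has a gap scale $\rho'\ge2\rho$, smaller than the distance between any two distinct points of a fiber, for which all components of $H(S,\rho')$ have rank at most 1.

PROPOSITION 5.1. *Assume $\mathrm T(L,\rho)$ with $1\le L\le N$. For every $s$, the fraction of walks of order $N$ whose reduced bolt has no $\rho$-isolated point is at most $r^{2N}(CN)^{4N/L+3}$.*

PROOF. Choose a walk uniformly. The adjacency operator of the tree has norm $\sqrt{p-1}+\sqrt{q-1}$, so the law of the endpoint has $\ell_2$ norm at most $r^{2N}$. The sphere of radius $2\ell$ has at most $2\kappa^\ell$ vertices. Hence

$$P(\text{the reduced bolt has }2\ell\text{ points})\le\sqrt2\,r^{2N}\kappa^{\ell/2}.\tag{5.1}$$

Given $\ell$, the reduced bolt is generated by independent uniform nonbacktracking choices.

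Call a point *stale* if it is within $2\rho$ of an earlier point, and *fresh* otherwise. Fresh points are more than $2\rho$ apart. If no point is $\rho$-isolated, every fresh point has a stale point within distance $\rho$, and different fresh points have different ones. At least $\ell$ points are then stale.

Fix an initial segment of the bolt and a number $i\le L$. We claim that at most $8N$ continuations by $i$ points end in a stale point. There are at most $2N$ choices for the index of the nearby earlier point, so it suffices to exclude five continuations with the same index.

Apply $\mathrm T(L,\rho)$ to the points of five such continuations, together with the earlier point if it belongs to the initial segment. We obtain five distinct nonbacktracking walks of length $i$ from one vertex in a graph of rank at most 1. In such a graph, at most two nonbacktracking walks of a given length join two given vertices, one for each direction around the cycle. There are two cases.

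(a) The earlier point belongs to the initial segment. Then the last edge is prescribed, and by parity so is the last vertex. This allows two walks.

(b) The earlier point is the $i_0$th point of the continuation. A nonbacktracking walk that repeats its $i_0$th edge must run along the cycle at or after step $i_0$. It cannot return to the cycle after a step away from it. Its first $i_0$ steps must therefore head straight for the cycle and, on reaching it, follow it. This leaves two choices for the $i_0$th edge, hence for the last edge, and allows four walks.

The claim follows.

Each continuation by $i$ points has conditional probability at most $\kappa^{(1-i)/2}$. Divide the bolt into blocks of $L$ points, the last possibly shorter. The number $K$ of stale points in a block is at most the position in the block of the last one. Therefore

$$E[\kappa^{K/2}\mid\text{earlier blocks}]\le1+\sum_{i=1}^L\kappa^{i/2}\cdot8N\kappa^{(1-i)/2}\le CN^2 .$$

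There are at most $2N/L+1$ blocks. By Markov's inequality, at least $\ell$ points are stale with probability at most $\kappa^{-\ell/2}(CN^2)^{2N/L+1}$. Multiply by (5.1) and sum over $\ell$. □

From now on $L=\lceil(\log N)^{1.05}\rceil$. The bound of Proposition 5.1 is then $r^{2N}e^{o(N)}$.

**6. The ACE iteration at high frequencies.** We apply about $\log|n|$ iterations to a wave of frequency $n$ and show that little of it survives.

Let $B$ now be the operator of the pair $(x(t),y(t))$. The variable $x(t)$ is uniform on a union of unit circles, which we equip with Lebesgue measure. An orthonormal basis is given by the functions $\psi_{v,n}$, equal to $e^{2\pi ins}$ on the circle $v$ and to 0 elsewhere.

Given $x$, the $p$ points of the fiber are equally likely. Given $y$, the point $t$ has probability

$$\frac{1/y'(t)}{\sum_k1/y'(b^kt)}\le\frac{e^{3\varepsilon}}q .$$

Write $P(s,\omega)$ for the product of these probabilities along a walk of order $N$. Then

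$$\langle B^N\psi,\psi\rangle=\int\sum_\omega P(s,\omega)\,\psi(F(s,\omega))\,\overline{\psi(s)}\,ds,\qquad P(s,\omega)\le\frac{e^{3\varepsilon N}}{(pq)^N}.\tag{6.1}$$

The circle that contains $F(s,\omega)$ does not depend on $\eta$.

For large $|n|$ put

$$N=N(n)=\Big\lfloor\frac{\log|n|}{150\varepsilon}\Big\rfloor,\qquad j=j(n)=\max\{j:2^{-j^{3/2}}\ge|n|^{-1/2}\},\qquad h=2^{-j}.$$

With these choices,

$$e^{3\varepsilon N}\le|n|^{1/50},\qquad\sigma_j=|n|^{-1/2+o(1)},\qquad2^j=|n|^{o(1)},\qquad L\asymp(\log j)^{1.05}.\tag{6.2}$$

LEMMA 6.1. *Fix $s$, a walk $\omega$ of order $N(n)$, and all random variables except one, which enters as $\eta=\tilde\eta+u\chi$. Assume either that $u=\sigma_j\xi_{j,c}$ and $\chi=\varphi_{j,c}$ with $j=j(n)$, or that $u=\alpha_e$ and $\chi$ is the indicator of the circle $e$ in Model II. Suppose that, for every value of $u$, the function $\chi$ equals $1$ at one point of the reduced bolt and vanishes at the others. Then for every integer $M\ge1$,*

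$$\big|E_u\big[P(s,\omega)e^{2\pi inF(s,\omega)}\big]\big|\le C_M|n|^{-M/3}.$$

PROOF. Let $|n|$ be large and put $\Lambda=|n|^{1/45}$. Each $b$-move has the form $\tilde t=\Phi(t,u)$ with $|\partial_t\Phi|\le e^{3\varepsilon}$. By (3.2) and (6.2), all derivatives of $\Phi$ of orders $1$ to $M+1$ are at most $|n|^{o(1)}$.

We claim that every point $t_i$ of the walk satisfies $|\partial_u^kt_i|\le\Lambda^{2k-1}$ for $1\le k\le M+1$. By the chain rule and induction on $k$, the derivative $\partial_u^k\tilde t$ equals $\partial_t\Phi\cdot\partial_u^kt$ plus terms bounded by $|n|^{o(1)}\Lambda^{2k-2}$. Summing along the walk costs a factor of at most $Ne^{3\varepsilon N}$, and the claim follows from (6.2).

The weight $P$ is a product of $2N$ factors in $[0,1]$. Each is a function of $u$ and of one point of the walk, with derivatives up to order $M$ at most $|n|^{o(1)}$. Hence $|\partial_u^kP|\le\Lambda^{3k}$ for $k\le M$. Finally, (P2) applied to the reduced bolt gives $|\partial_uF|\ge1/\Lambda$.

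Let $f$ be the density of $u$, and integrate by parts $M$ times. There are no boundary terms: in the first case $f$ is smooth with compact support, and in the second the integrand is periodic. We obtain a bounded number of terms, each at most a constant times

$$|n|^{-M}\int|(Pf)^{(k_0)}|\,\frac{\prod_{i=1}^d|F^{(k_i+1)}|}{|F'|^{M+d}}\,du,\qquad k_0+\dots+k_d=M,\quad k_1,\dots,k_d\ge1 .$$

Each term is at most $C_M(\Lambda^6/(|n|\sigma_j))^M$, with $\sigma_j$ replaced by 1 in the second case. Now use (6.2). □

Let $\Pi$ be the spectral projection of $B$ for $(\theta^2,1]$. Since $B\ge0$ and $\theta=re^{300\varepsilon}$,

$$\|\Pi\psi\|^2\le\theta^{-2N}\langle B^N\psi,\psi\rangle,\qquad(r/\theta)^{2N(n)}\le C|n|^{-4}.\tag{6.3}$$

Suppose $j=j(n)\ge j_*$, and let $\eta_{<j}$ be $\eta$ with the levels $j,j+1,\dots$ omitted. Call $(s,\omega)$ *bad* if its reduced bolt, computed with $\eta_{<j}$, has no $8h$-isolated point. Let $\Omega_n$ be the event that, on each circle $v$, the fraction of bad walks averaged over $s$ is at most $|n|^{1/2}r^{2N}$.

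PROPOSITION 6.2. *If $|n|\ge C$ and $j(n)\ge j_*$, then:*

(i) *$\Omega_n$ occurs whenever the curve satisfies $\mathrm T(L,10h)$;*

(ii) *$E\big[1_{\Omega_n}\|\Pi\psi_{v,n}\|^2\big]\le C|n|^{-3}$ for every $v$.*

PROOF. By (P1) and (6.2), passing from $\eta_{<j}$ to $\eta$ moves each point of a walk by at most $CNe^{3\varepsilon N}\sigma_j<h$, whatever the omitted coefficients are. The true reduced bolt of a bad pair thus has no $10h$-isolated point. Proposition 5.1 gives (i).

For (ii), condition on $\eta_{<j}$, which determines $\Omega_n$ and the bad pairs. On $\Omega_n$, the bad pairs contribute at most $|n|^{1/50+1/2}r^{2N}$ to (6.1).

For any other pair, choose an $8h$-isolated point of the bolt computed with $\eta_{<j}$, and let $c$ be the nearest grid point of level $j$. For all values of the omitted coefficients, the corresponding true point is within $2h$ of $c$, while the other points are farther than $3h$ from $c$. So Lemma 6.1 applies to $\xi_{j,c}$.

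Both $(pq)^N$ and $r^{-2N}$ are bounded by fixed powers of $|n|$. For $M$ large, these pairs therefore contribute at most $r^{2N}$ to the conditional mean. Thus $E[1_{\Omega_n}\langle B^N\psi_{v,n},\psi_{v,n}\rangle]\le|n|r^{2N}$, and (6.3) gives (ii). □

**7. Perturbed ellipses and Lissajous curves.** In Model I we only need to control all but finitely many frequencies. There is one circle $v$, which we drop from the notation.

PROOF OF THEOREM 1.3. Almost surely the conclusion of Proposition 4.1 holds for some $J$. By (6.2), for large $|n|$ and $j=j(n)$,

$$5L+1\le\tfrac12(\log j/\log J)^{1.1},\qquad20h\cdot4^{(5L+1)^2}\le2^{-j/2}.\tag{7.1}$$

With (G1), this gives $\mathrm T(L,10h)$. Hence almost surely $\Omega_n$ occurs for all large $|n|$. Proposition 6.2(ii) gives $E[1_{\Omega_n}\|\Pi\psi_n\|]\le C|n|^{-3/2}$, so

$$\sum_n\|\Pi\psi_n\|<\infty\quad\text{almost surely}.$$

It follows that $\Pi$ has finite trace, hence finite rank. Thus $R_e\le\theta$ for the pair $(x(t),y(t))$. It also follows that every $f$ in the range of $\Pi$ has a continuous version, since $|\langle f,\psi_n\rangle|\le\|f\|\,\|\Pi\psi_n\|$.

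Suppose $Bf=f$ with $f$ real. Then $f(x(t))$ is almost surely a function of $y(t)$, so the indicators of the sets $\{f>c\}$ are also fixed by $B$. They lie in the range of $\Pi$ and have continuous versions on the circle. They are therefore constant, and so is $f$. The eigenvalue 1 is thus simple and isolated, which means $R<1$.

Finally, $X$ is a function of $x(t)$ and $Y$ is a function of $y(t)$. Their conditional expectation operator is a compression of that of $(x(t),y(t))$, so neither $R$ nor $R_e$ increases. □

REMARK. For constant $\eta$ we have $R=1$, because the Chebyshev transforms $T_q(X)$ and $T_p(Y)$ lie on an ellipse, possibly degenerate. Continuous transforms with correlation above $\theta$ keep this property under uniformly small perturbations. For constant $\eta_0$ and small $\sigma>0$ we therefore have, almost surely, $R_e\le\theta<R<1$. Optimal transforms then exist and span a finite-dimensional space. On the ellipse itself, by Buja's (1990) calculation, they either fail to exist or span an infinite-dimensional space.

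**8. Sharpness of the bound and monotone expanders.** To bound $R$ itself we must control every frequency. In Model II the graph $\mathcal G$ handles frequency zero, the rotations $\alpha_e$ handle low and intermediate frequencies, and the series $\zeta$ handles the rest.

We use the following known result. There are simple $(p,q)$-biregular bipartite graphs with $D\to\infty$ edges, and a constant $c_1>0$, such that:

(A) the second singular value of the biadjacency matrix is at most $\sqrt{p-1}+\sqrt{q-1}+o(1)$;

(B) every connected subgraph with at most $c_1\log D$ edges has rank at most 1.

For $p,q\ge3$, a uniformly random biregular graph has both properties with probability tending to 1 [Brito, Dumitriu and Harris (2022)]. If the degrees are 2 and $d$, subdivide the edges of a random $d$-regular graph. That graph has second eigenvalue at most $2\sqrt{d-1}+o(1)$ and satisfies (B) [Friedman (2008), Bordenave (2020)]. Subdivision turns an eigenvalue $\lambda$ into the singular value $\sqrt{d+\lambda}$, which gives (A).

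PROOF OF THEOREM 1.2. Use these graphs in Model II and let $D\to\infty$. Put $J=j_*=\lceil\log D\rceil$. Then $\|\zeta\|_\infty$ and $\|\zeta'\|_\infty$ tend to 0 faster than any power of $1/D$. The event $\mathcal S$ of Proposition 4.1 has probability tending to 1.

A point of a bolt is 1-isolated exactly when its circle is visited once, and $H(S,2)$ is a subgraph of $\mathcal G$. So (B) gives $\mathrm T(L,1)$ whenever $5L+1\le c_1\log D$. We distinguish three ranges of nonzero frequencies.

*Low frequencies: $1\le|n|\le D$.* Take $N=N(D)$, so that $\mathrm T(L,1)$ holds. Let $B_0$ be the operator obtained by omitting $\zeta$. For $B_0$ all walks have equal weight, and $F$ is $s$ plus a signed sum of the $\alpha_e$ along the reduced bolt. If this bolt visits some circle once, its term in (6.1) has mean zero. Proposition 5.1 bounds the sum of the other terms by $r^{2N}e^{o(N)}$.

By (P1) and the formula for the weights, restoring $\zeta$ changes (6.1) by at most $CND^2(\|\zeta\|_\infty+\|\zeta'\|_\infty)$, which is $o(r^{2N})$. So $E\langle B^N\psi_{v,n},\psi_{v,n}\rangle\le Dr^{2N}$. By (6.3), $E\|\Pi\psi_{v,n}\|^2\le CD^{-3}$.

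*Intermediate frequencies: $|n|>D$ and $j(n)<J$.* Take $N=N(n)\le C(\log D)^{3/2}$, so that $\mathrm T(L,1)$ again holds. If the reduced bolt visits a circle $e$ once, apply Lemma 6.1 with $u=\alpha_e$. Bound the other walks by Proposition 5.1 and (6.1). As in the proof of Proposition 6.2, we get $E\|\Pi\psi_{v,n}\|^2\le C|n|^{-3}$.

*High frequencies: $j=j(n)\ge J$.* We check that $\mathrm T(L,10h)$ holds on $\mathcal S$. The second inequality of (7.1) holds for large $D$ and provides a gap scale in $[20h,2^{-j/2}]$. If $\log j\le\sqrt{\log D}$, then $5L+1\le c_1\log D$, and the rank condition follows from (B) and (G2). Otherwise $\log J\le4\log\log j$, so the first inequality of (7.1) holds, and the rank condition follows from $\mathcal S$. Proposition 6.2 now gives $E[1_{\mathcal S}\|\Pi\psi_{v,n}\|^2]\le C|n|^{-3}$.

There are at most $D$ circles $v$. Adding the three ranges, we obtain

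$$E\Big[1_{\mathcal S}\sum_v\sum_{n\ne0}\|\Pi\psi_{v,n}\|^2\Big]\le\frac CD .$$

With probability tending to 1, the double sum is at most $D^{-1/2}$. Fix such a realization.

Let $f$ be centered with norm 1. Write $f=f_0+f_1$, where $f_0$ is constant on each circle and $f_1$ has mean zero on each circle. The transition probabilities between circles under $B$ and $B_0$ differ by factors $1+o(1)$, so $\|(B-B_0)f_0\|=o(1)$. The function $B_0f_0$ is constant on each circle, and (A) gives $\|B_0f_0\|\le(r^2+o(1))\|f_0\|$. Also

$$\langle Bf_1,f_1\rangle\le\theta^2\|f_1\|^2+\|\Pi f_1\|^2\le\theta^2\|f_1\|^2+D^{-1/2}.$$

Therefore $\langle Bf,f\rangle\le\theta^2+o(1)$ uniformly in $f$. That is, $R\le re^{300\varepsilon}+o(1)$.

Cut the circles in the range of $x$ and lay them end to end as half-open unit intervals, and do the same for $y$. Each edge of $\mathcal G$ produces one or two half-open arcs in its own unit square, with slope $1+\zeta'$. This gives (i) and (ii).

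Normalized arc length has density $1+o(1)$, uniformly, with respect to the law just studied. Such a change of measure alters all variances by factors $1+o(1)$. Since

$$1-R=\inf_{f,g}\frac{\operatorname{Var}(f(X)-g(Y))}{\operatorname{Var}f(X)+\operatorname{Var}g(Y)},$$

it alters $R$ by $o(1)$. Taking $\varepsilon$ small and then $D$ large proves (iii). □

The following existence statement is due to Bourgain (2009) and Bourgain and Yehudayoff (2013), up to the value of the expansion factor. What is new is its derivation from a random construction. The discretization follows theirs, and the spectral step is that of Tanner (1984).

COROLLARY 8.1. *There is a constant $d$ such that, for every $n$, there are at most $d$ strictly increasing partial maps $g_i$ of $\{1,\dots,n\}$ with $|\bigcup_ig_i(S)|\ge\frac32|S|$ whenever $|S|\le n/2$.*

PROOF. Since $r(16,16)<1/2$, the preceding construction gives arcs in a square with $R\le1/2$, slopes in $(1/2,2)$, and marginal densities within one percent of uniform. Divide the square into $n\times n$ half-open cells. The cells met by one arc form an increasing chain with at most three in any row or column. Taking every third cell splits the chain into three strictly increasing partial maps. Their total number is bounded independently of $n$.

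Let $S$ be a nonempty set of columns, of probability $\mu$, and let $S'$ be the set of rows reached from it. The function $E[1_S(X)\mid Y]$ vanishes outside $S'$. By the Cauchy–Schwarz inequality,

$$\mu^2\le P(Y\in S')\,\big(\mu^2+R^2\mu(1-\mu)\big).$$

If $|S|\le n/2$, then $\mu\le0.505$, and so $P(Y\in S')\ge1.59\mu$. Hence $|S'|\ge\frac32|S|$. □

**9. Conclusions.** For the interpretation of ACE, the results say the following.

1. The value $R=1$ on an ellipse is a consequence of multiplicity $(2,2)$. It holds for every nonatomic distribution on a strictly convex curve (Section 2).
2. A low maximal correlation does not show that the data are noisy. A noiseless relation with $p$ smooth branches in each direction can have $R$ arbitrarily close to $2\sqrt{p-1}/p$ (Section 8).
3. For nonatomic data, a low value does show that no relation with few branches holds. The bound $r(p,q)$ is the best possible statement of this kind (Sections 2 and 8).
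4. A gap needs no arithmetic structure. It appears almost surely under the small random perturbations (3.1) of an ellipse traversed three times (Section 7).

All statements concern populations. The curves we construct are $C^\infty$, and the method does not cover analytic or algebraic curves. In Theorem 1.2 the number of arcs grows as $\gamma\to0$. Theorem 1.3 requires $\eta'$ to be small, and it gives no lower bound for $1-R$.

REFERENCES

AOMOTO, K. (1991). Point spectrum on a quasi homogeneous tree. *Pacific J. Math.* **147** 231–242.

BILU, Y. and LINIAL, N. (2006). Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica* **26** 495–519.

BORDENAVE, C. (2020). A new proof of Friedman's second eigenvalue theorem and its extension to random lifts. *Ann. Sci. Éc. Norm. Supér.* **53** 1393–1439.

BOURGAIN, J. (2009). Expanders and dimensional expansion. *C. R. Math. Acad. Sci. Paris* **347** 357–362.

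BOURGAIN, J. and YEHUDAYOFF, A. (2013). Expansion in $\mathrm{SL}_2(\mathbb R)$ and monotone expanders. *Geom. Funct. Anal.* **23** 1–41.

BOUTONNET, R., IOANA, A. and SALEHI GOLSEFIDY, A. (2017). Local spectral gap in simple Lie groups and applications. *Invent. Math.* **208** 715–802.

BREIMAN, L. and FRIEDMAN, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. *J. Amer. Statist. Assoc.* **80** 580–598.

BRITO, G., DUMITRIU, I. and HARRIS, K. D. (2022). Spectral gap in random bipartite biregular graphs and applications. *Combin. Probab. Comput.* **31** 229–267.

BRODER, A. and SHAMIR, E. (1987). On the second eigenvalue of random regular graphs. In *Proc. 28th IEEE Symposium on Foundations of Computer Science* 286–294.

BUJA, A. (1990). Remarks on functional canonical variates, alternating least squares methods and ACE. *Ann. Statist.* **18** 1032–1069.

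DVIR, Z. and WIGDERSON, A. (2010). Monotone expanders: Constructions and applications. *Theory Comput.* **6** 291–308.

FENG, K. and LI, W.-C. W. (1996). Spectra of hypergraphs and applications. *J. Number Theory* **60** 1–22.

FRIEDMAN, J. (2008). A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* **195**, no. 910.

KALOSHIN, V. YU. and HUNT, B. R. (2007). Stretched exponential estimates on growth of the number of periodic points for prevalent diffeomorphisms I. *Ann. of Math.* **165** 89–170.

LUBOTZKY, A., PHILLIPS, R. and SARNAK, P. (1986). Hecke operators and distributing points on the sphere I. *Comm. Pure Appl. Math.* **39** S149–S186.

MOHANTY, S., O'DONNELL, R. and PAREDES, P. (2020). Explicit near-Ramanujan graphs of every degree. In *Proc. 52nd ACM Symposium on Theory of Computing* 510–523.

NILLI, A. (1991). On the second eigenvalue of a graph. *Discrete Math.* **91** 207–210.

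RÉNYI, A. (1959). On measures of dependence. *Acta Math. Acad. Sci. Hungar.* **10** 441–451.

TANNER, R. M. (1984). Explicit concentrators from generalized $N$-gons. *SIAM J. Algebraic Discrete Methods* **5** 287–293.
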